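\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[noadjust]{cite}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}

\title{Linear Time Algorithms with Logarithmic Regret Per Switch for Mixable/Exp-Concave Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study online learning against a competitor that divides $T$ rounds into $S$ segments and uses a different estimate in each. For mixable and exp-concave losses, known methods need $T^{\Omega(1)}$ time per round to reach the optimal regret order $S\log(T/S)$, and those with logarithmic time per round lose a logarithmic factor. We remove this trade-off. For exp-concave losses with bounded gradients in dimension $d$, we give a deterministic algorithm with regret $O(dS\log(1+T/S))$, total time $O(Td^2\log^2(2d))$ and memory $O(d^2\log^2T)$, using one gradient and one Euclidean projection per round. Without a gradient bound, the same regret order is reached with $O(dT)$ evaluations of a posterior mean and covariance. This covers mixable losses with finitely many outcomes and gives a linear time algorithm for the log-loss. We also show that such results cannot come from restarting a black-box learner: with $N$ running copies, a single switch can cost $\Omega(\log^2T/\log(N\log T))$. The upper bounds hold for every loss sequence and need no knowledge of $S$ or $T$.
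\end{abstract}

\section{Introduction}

\subsection{Online Learning}
In each round $t$, a learner chooses an estimate $\theta_t$ from a set $\Theta$, sees a loss function $l_t$, and pays $l_t(\theta_t)$. No statistical model is assumed for the losses. Sequential compression, regression and portfolio selection all take this form \cite{cbl}. Since the data streams are long, it matters whether the work per round grows with time.

\subsection{Mixable Losses}
Fast learning rates are possible when several estimates can be combined without loss, in the following sense \cite{vovk}.
\begin{definition}
A loss $\ell(\theta,x)$ is $\alpha$-mixable if, for all estimates $\theta_i$ and probabilities $P_i$, some $\hat\theta$ satisfies $e^{-\alpha\ell(\hat\theta,x)}\geq\sum_iP_ie^{-\alpha\ell(\theta_i,x)}$ for every outcome $x$.
\end{definition}
\begin{example}
A loss $l$ is $\alpha$-exp-concave if $e^{-\alpha l}$ is concave. It is then $\alpha$-mixable with $\hat\theta=\sum_iP_i\theta_i$. On bounded domains with bounded data, the square and logistic losses are exp-concave and have bounded gradients.
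\end{example}
\begin{example}
The log-loss $-\log\theta(x)$ on the probability simplex is $1$-exp-concave. Its gradients are unbounded.
\end{example}

\subsection{Notion of Regret and Oracle}
The regret is the learner's cumulative loss minus that of an oracle who knows the losses in advance. Against a fixed oracle, exp-concave losses on $\R^d$ admit regret $O(d\log T)$ \cite{hak}. If the oracle uses $S$ segments and the learner is told where they start, restarting gives $O(dS\log(1+T/S))$. This dependence on $S$ and $T$ is optimal in general, as one sees by applying the static lower bound for the log-loss \cite{cbl} to $S$ equal segments. We ask how much computation is needed to match it when the segments are unknown.

\subsection{Competing Against Dynamically Switching Estimations}
The standard method mixes copies of a static learner started at different times. Keeping all the copies gives logarithmic regret per switch in quadratic total time \cite{willems,shamir,hs}. Keeping $O(\log T)$ of them gives squared logarithmic regret per switch \cite{krom,hs,ptw}. Gy\"orgy, Linder and Lugosi \cite{gll} interpolate between these cases. With $O(K\log T)$ copies they pay $O(\log^2T/\log K)$ per switch, which has the optimal order when $K=T^\gamma$; see also \cite{zhang18}. Gokcesu and Gokcesu \cite{gg}, whose work is our starting point, obtain regret $O(S\log^{1+\epsilon}(T/S))$ for every $\epsilon>0$ with $T^{o(1)}$ time per round. Lu and Hazan \cite{lu} use only $O(\log\log T)$ copies, at the price of polynomial regret per switch.

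The same trade-off appears in the most recent work. The IRESET algorithm of Yang et al.\ has regret $O(d\sum_s\log^2t_s)$ for segment lengths $t_s$ (see \cite{wang26}). The interval regret bounds for exp-concave losses collected in \cite{yang26} all have either a second logarithm or polynomially many active copies. To our knowledge, logarithmic regret per switch was not known even with polylogarithmic time per round.

\begin{table}[t]
\centering
\caption{Dependence on $T$ in fixed dimension. Here $\gamma>0$ is an arbitrarily small constant.}\label{tab}
\begin{tabular}{llll}
\toprule
Method & Regret per switch & Time per round & Memory\\
\midrule
\cite{willems,shamir,hs} & $\log T$ & $T$ & $T$\\
\cite{krom,hs,ptw} & $\log^2T$ & $\log T$ & $\log T$\\
\cite{gll,zhang18} & $\log T$ & $T^\gamma$ & $T^\gamma$\\
\cite{gg} & $\log^{1+o(1)}T$ & $T^{o(1)}$ & $T^{o(1)}$\\
Corollary~\ref{cor:log} (log-loss) & $\log T$ & $1$ amortized & $T^\gamma$\\
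Theorem~\ref{thm:main} (bounded gradients) & $\log T$ & $1$ amortized, $\log^3T$ worst case & $\log^2T$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions and Organization}
We obtain the optimal regret order in linear total time (Table~\ref{tab}). Two ideas are involved. First, the components of the mixture, called hyper-experts as in \cite{gg}, are left frozen for most rounds, and their joint effect is computed from a second-order expansion. The expansion is inaccurate only when a hyper-expert disagrees with the mixture. Each disagreement earns a surplus, and enough surplus pays for discarding the hyper-expert. Second, old hyper-experts can be merged at a cost of $O(d)$, whereas a restart costs $O(d\log T)$.

\subsubsection{Problem Description} Section~\ref{sec:pre} states the two settings we treat.
\subsubsection{Algorithmic Framework} Section~\ref{sec:frame} introduces the second-order mixture.
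\subsubsection{Algorithm Design} Section~\ref{sec:des} gives the update schedule and its general analysis.
\subsubsection{Black-Box Limit} Section~\ref{sec:low} shows that in the black-box model of \cite{gg,gll}, logarithmic regret per switch needs polynomially many copies. Our algorithms therefore have to use more information about the losses than that model allows.
\subsubsection{Linear Time} Section~\ref{sec:gen} treats general exp-concave losses and mixable losses with finitely many outcomes.
\subsubsection{Linear Time and Small Memory} Section~\ref{sec:main} proves our main result, for bounded gradients.
\subsubsection{Conclusion} Section~\ref{sec:con} lists what remains open.

\section{Problem Description}\label{sec:pre}

\subsection{The Static Problem and Its Base Algorithms}
We work under one of two assumptions. The parameters in them are known to the learner.

\begin{assumption}\label{as:gen}
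The set $\Theta\subset\R^d$ is compact and convex with nonempty interior. Each $e^{-\alpha l_t}$ is concave and continuous on $\Theta$, and positive and differentiable in the interior. The learner sees $g_t=\nabla l_t(\theta_t)$. It may also make \emph{moment queries}, each of which returns the mean and covariance of the density proportional to $\exp(-\frac\alpha2\sum_{i\in I}l_i)$ on $\Theta$, for an interval $I$ of past rounds.
\end{assumption}
The mean in a moment query is one prediction of the static exponential weights algorithm \cite{hak}, run at rate $\alpha/2$.

\begin{assumption}\label{as:lip}
The set $\Theta\subset\R^d$ is closed and convex with diameter at most $D$. Each $l_t$ is differentiable and $\alpha$-exp-concave, with $\|\nabla l_t\|\leq G$ on $\Theta$. The learner sees $g_t=\nabla l_t(\theta_t)$ and can compute Euclidean projections onto $\Theta$.
\end{assumption}
Here the standard static algorithm is the Online Newton Step. It rests on the following inequality \cite[Lemma~3]{hak}: for $u\in\Theta$ and $0<\beta\leq\frac12\min\{\alpha,1/(4GD)\}$,
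\begin{equation}\label{eq:hak}
l_t(\theta_t)-l_t(u)\leq\ip{g_t}{\theta_t-u}-\tfrac\beta2\ip{g_t}{\theta_t-u}^2.
\end{equation}

\subsection{The Dynamic Problem}
For $0=T_0<T_1<\dots<T_S=T$ and $\theta_1^*,\dots,\theta_S^*\in\Theta$, put $t_s=T_s-T_{s-1}$ and
\[
\Reg_{T,S}=\sum_{s=1}^S\ \sum_{t=T_{s-1}+1}^{T_s}\big(l_t(\theta_t)-l_t(\theta_s^*)\big).
\]
Our upper bounds hold for all such choices at once. Time is the number of arithmetic operations on real numbers, and memory is the number of stored reals. We take $T\geq2$. The letter $C$ and the notation $O(\cdot)$ stand for absolute constants.

\section{Algorithmic Framework}\label{sec:frame}

\subsection{Mixture of Hyper-Experts}
In round $t$, the mixture produces a point $y_t\in\R^d$. A \emph{design} converts $y_t$ into the estimate $\theta_t$, and converts the observed loss into a vector $z_t$ and an update factor $F_t(\cdot)\geq0$. Two designs are given in Sections~\ref{sec:gen} and~\ref{sec:main}. We write
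\[
r_t(u)=\ip{z_t}{y_t-u}.
\]

\begin{definition}
A hyper-expert has a label $n$ (the round after which it was born), a weight $W>0$, a log-concave probability density $p$ on $\R^d$, a credit $c\geq0$ and a credit limit $\Lambda\geq1$. Its \emph{batch} is the set of rounds played since its birth or its last update. With sums over the batch and expectations over $u\sim p$, let
\[
R=\sum_ir_i,\qquad V=\sum_ir_i^2,\qquad\sigma_i^2=\E[r_i^2],\qquad M=\E\big[1+R+\tfrac12(R^2-V)\big].
\]
\end{definition}
The weight and density stay frozen during a batch. The quantity $M$ is the expansion of $\E\prod_i(1+r_i)$ to second order. Indexing the hyper-experts by $j$, we set
\begin{equation}\label{eq:mix}
y_t=\frac{\sum_jW_j\E_j[(1+R_j(u))\,u]}{\sum_jW_j\E_j[1+R_j(u)]}.
\end{equation}

\begin{lemma}\label{lem:cons}
Adding round $t$ to every batch leaves $\sum_jW_jM_j$ unchanged.
\end{lemma}
\begin{proof}
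Each $M_j$ increases by $\E_j[(1+R_j)r_t]$, and $\sum_jW_j\E_j[(1+R_j)(y_t-u)]=0$ by \eqref{eq:mix}.
\end{proof}

\subsection{The Surplus of a Batch}
We write $\|f\|_q$ for the norm of $L^q(p)$. We use Borell's moment inequality \cite[Section~2.4]{bgvv}: there is an absolute constant $C_0\geq1$ such that, for every log-concave $p$, affine $f$ and $q\geq1$,
\begin{equation}\label{eq:borell}
\|f\|_q\leq C_0\,q\,\|f\|_1.
\end{equation}
Expanding the exponential shows that $\E e^{4|f|}\leq2$ whenever $\|f\|_2\leq1/(8eC_0)$.

The next lemma says that $M$ pays for the exact update of the density, with something left over. Under hypothesis (a), the last round of the batch is unrestricted.

\begin{lemma}\label{lem:batch}
There are absolute constants $0<\eps\leq\eps_0\leq1/(16eC_0)$ and $0<\kappa\leq1$ with the following property. Let $p$ be log-concave, let $b\leq B$, and let $r_1,\dots,r_b$ be affine with $\sigma_i\leq\eps/B^2$ for $i<b$. Suppose that either
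\begin{enumerate}
\item[(a)] $r_i\geq-\frac12$ and $0\leq F_i\leq\sqrt{1+2r_i}$ on the support of $p$, for all $i$; or
\item[(b)] $F_i=e^{r_i-r_i^2}$ for all $i$, and $\sigma_b\leq\eps_0$.
\end{enumerate}
Then $M\geq\frac14$ and $\E\prod_iF_i\leq M\exp(-\kappa\min\{\E V,1\})$.
\end{lemma}
\begin{proof}
\emph{Case 1: $\sigma_b\leq\eps_0$.} Put $v=\E V$ and $\rho=\sum_i\sigma_i\leq2\eps_0$. Then $\|R\|_2\leq\rho$ and $v\leq\rho^2$. By Cauchy--Schwarz, $(\sum_{i<b}\sigma_i)^3\leq(\eps/B)\cdot B\sum_{i<b}\sigma_i^2$. Hence
\begin{equation}\label{eq:rho}
\rho^3\leq4\Big(\sum_{i<b}\sigma_i\Big)^3+4\sigma_b^3\leq4\eps_0v.
\end{equation}
Since $\log(1+x)\leq\min\{x,\,x-x^2/2+x^3/3\}$, both (a) and (b) give $\prod_iF_i\leq e^{R-U}$ with $U=\sum_i(r_i^2-2|r_i|^3)_+$. Note that $0\leq U\leq V$ and $U\geq V-2\sum_i|r_i|^3$. Applying $e^x\leq1+x+x^2/2+x_+^3e^{x_+}$ at $x=R-U$ gives
\[
\E\prod_iF_i\leq M-\frac v2+\E\Big[2\sum_i|r_i|^3+|R|V+\tfrac12V^2+|R|^3e^{|R|}\Big].
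\]
By \eqref{eq:borell}, we have $\|r_i\|_3\leq C\sigma_i$, $\|V\|_2\leq\sum_i\|r_i\|_4^2\leq Cv$, $\|R\|_6\leq C\rho$ and $\E e^{2|R|}\leq2$. By Cauchy--Schwarz, the last expectation is thus at most $C\rho^3$. By \eqref{eq:rho}, this is at most $v/4$ once $\eps_0$ is small enough. We fix such an $\eps_0$. Also $|M-1|\leq\rho+\rho^2\leq\frac12$, so $\E\prod_iF_i\leq M-v/4\leq Me^{-v/6}$.

\emph{Case 2: $\sigma_b>\eps_0$, so (a) holds.} Write $r=r_b$ and $\mu=\E[1+r]\geq\frac12$. Let $R',V'$ be the sums over $i<b$, so that $\|R'\|_2\leq\eps$ and $\E V'\leq\eps^2$. As $1+r$ is positive, \eqref{eq:borell} gives $\|1+r\|_2\leq2C_0\mu$. Therefore
\[
M=\mu+\E[R'(1+r)]+\tfrac12\E[R'^2-V']\geq\mu(1-C\eps).
\]
Next, $\|e^{R'}-1\|_2\leq\|R'\|_4\|e^{|R'|}\|_4\leq C\eps$ and $\sqrt{1+2r}\leq1+r$, so
\[
\E\prod_iF_i\leq\E\big[e^{R'}\sqrt{1+2r}\big]\leq\E\sqrt{1+2r}+C\eps\mu.
\]
By Cauchy--Schwarz and $\mu\leq1+\|r\|_1$,
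\[
\mu-\E\sqrt{1+2r}=\E\frac{r^2}{1+r+\sqrt{1+2r}}\geq\E\frac{r^2}{2(1+r)}\geq\frac{\|r\|_1^2}{2\mu}\geq\frac\mu2\Big(\frac{\|r\|_1}{1+\|r\|_1}\Big)^2.
\]
Since $\|r\|_1\geq\eps_0/(2C_0)$, this is at least $\delta\mu$ for an absolute $\delta\in(0,\frac12)$ that does not depend on $\eps$. Thus $\E\prod_iF_i\leq\mu(1-\delta+C\eps)$. For $\eps$ small enough, we get $M\geq\frac14$ and $\E\prod_iF_i\leq Me^{-\delta/2}$. Take $\kappa=\min\{1/6,\delta/2\}$.
\end{proof}

\section{Algorithm Design}\label{sec:des}

\subsection{Hyper-Expert Scheme Design}
One hyper-expert is born after each round. For a label $n\geq0$, define the promotion times
\[
P_0(n)=n,\qquad P_k(n)=2^k\big(\lfloor n/2^k\rfloor+2\big)\quad(k\geq1).
\]
They are nondecreasing in $n$, and $2^k<P_k(n)-n\leq2^{k+1}$ for $k\geq1$. The label $n$ has \emph{level} $k_n(t)=k$ in round $t$ if $P_k(n)<t\leq P_{k+1}(n)$. In that case
\begin{equation}\label{eq:age}
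2^k\leq t-n\leq2^{k+2}.
\end{equation}
Let $B_k=2^{\lfloor k/8\rfloor}$. With $k_j$ the current level of hyper-expert $j$, we measure disagreement with the mixture by
\[
\Delta_k(t)=\sum_{j:\,k_j\geq k}B_{k_j}^4\,\E_j[r_t^2].
\]
Level $k$ is \emph{due} in round $t$ if $B_k$ divides $t$ or $\Delta_k(t)>\eps^2$. Only due levels are updated. Data-dependent triggers for rare updates are familiar from linear bandits \cite{aps}.

\subsection{Weighting Scheme Design}
Each hyper-expert passes a small fee to each newborn. These fees play the role of the transition weights in \cite{willems,hw,gg}. The \emph{balance} of a hyper-expert is $WM$ minus the fees it has paid since $W$ was last set. Algorithm~\ref{alg} gives the procedure. A design specifies the prior density and the limits $\Lambda$. In the promotion step it may also act on the hyper-experts that were just refreshed: it may change their densities, add to their credits, or retire them. It may merge promoted hyper-experts by adding their weights, and reset their credits.

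\begin{algorithm}[t]
\caption{The Lazy Mixture}\label{alg}
\begin{algorithmic}[1]
\STATE Create a hyper-expert with label $0$, weight $\omega_0=1$, the prior density and credit $0$.
\FOR{$t=1,2,\dots$}
\STATE Compute $y_t$ by \eqref{eq:mix}, play $\theta_t$, obtain $z_t$, and add $t$ to every batch.
\STATE \emph{Refresh} each hyper-expert whose level is due. Using the old $p$, add $\kappa\min\{\E V,1\}$ to $c$ and set $W$ to the balance. Then replace $p$ by $p\prod_iF_i/\E\prod_iF_i$ and empty the batch.
\STATE \emph{Promote} each hyper-expert with label $n$, level $k$ and $P_{k+1}(n)=t$ to level $k+1$.
\STATE \emph{Retire} (delete) each hyper-expert with $c\geq\Lambda$.
\STATE Charge each remaining hyper-expert the fee $2^{-k-5}W$, where $k$ is its level.
\STATE Create a hyper-expert with label $t$, the prior density and credit $0$. Its weight $\omega_t$ is the sum of this round's fees, the weights just retired, and $1/(t(t+1))$.
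\ENDFOR
\end{algorithmic}
\end{algorithm}

A batch at level $k$ has at most $B_k$ rounds, and each round in which the level was not due has $\sigma_i\leq\eps/B_k^2$. Hence, at the start of every round,
\begin{equation}\label{eq:quiet}
\|R_j\|_2\leq\eps\quad\text{and}\quad M_j\leq2\qquad\text{for all }j.
\end{equation}
In particular, \eqref{eq:mix} is well defined while the weights are positive. We call a design \emph{admissible} if, while the weights are positive, it plays points of $\Theta$ and every batch satisfies (a) or (b) of Lemma~\ref{lem:batch}. The rest of this section concerns admissible designs.

\subsection{Complexity}
\begin{lemma}\label{lem:time}
Let $Z_k$ be the sum of the limits $\Lambda$ of all hyper-experts that have level $k$ in one of the first $T$ rounds.
\begin{enumerate}
\item[(i)] Level $k$ is due in at most $T/B_k+C\sum_{k'\geq k}2^{k'/2}Z_{k'}$ of these rounds.
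\item[(ii)] Apart from the operations of the design and the computation of means and covariances of new densities, a round costs $O(d^2)$ per due level and $O(d^2)$ per refreshed hyper-expert.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) A hyper-expert starts each batch with $c<\Lambda$. So the sum of $\min\{\E V,1\}$ over its batches at one level is at most $\Lambda/\kappa+1$. In each batch, $\sum_i\min\{\sigma_i^2,1\}\leq2\min\{\E V,1\}$, because the rounds before the last contribute at most $1$. Now sum the following inequality over $t$ and use $B_k^4\leq2^{k/2}$:
\[
\mathbf 1\{\Delta_k(t)>\eps^2\}\leq\eps^{-2}\sum_{j:\,k_j\geq k}B_{k_j}^4\min\{\E_j[r_t^2],1\}.
\]

(ii) We maintain the coefficients of $\sum_{i\leq t}r_i$ and $\sum_{i\leq t}r_i^2$, and each hyper-expert stores their values at the start of its batch. Let $\bar u=(1,u)$ and $e_0=(1,0,\dots,0)$. Let $a\in\R^{d+1}$ be the current coefficient vector of the first sum and $a_j$ the stored one, so that $1+R_j(u)=\ip{e_0+a-a_j}{\bar u}$. With $X_j=\E_j[\bar u\bar u^\top]$, the denominator and numerator of \eqref{eq:mix} together form the vector
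\[
\sum_jW_jX_j(e_0-a_j)+\Big(\sum_jW_jX_j\Big)a.
\]
For each $k$ we store the sums, over the levels $\geq k$, of $W_jX_j$, $W_jX_j(e_0-a_j)$, $B_{k_j}^4X_j$ and $2^{-k_j-5}W_j$. These give $y_t$, the total fee, and any one $\Delta_k(t)$ in time $O(d^2)$. Individual fees are constant during a batch and are deducted at the refresh.

The due levels form an initial segment $\{0,\dots,K\}$, which we find by scanning upward. A promotion into level $k$ occurs only when $2^k$ divides $t$, and then level $k$ is due. So nothing changes above level $K$, and we recompute the stored sums only for $k=K,\dots,0$.
\end{proof}

\subsection{Regret Analysis}
\begin{lemma}\label{lem:acc}
All weights are positive, and $(t+1)^{-2}\leq\omega_t\leq2$. Moreover, the following hold at every $u$ where $p$ and the $F_i$ are positive.
\begin{enumerate}
\item[(i)] A refresh raises $\log(Wp(u))$ by at least $\sum_i\log F_i(u)$ plus the credit gained, minus a fee loss. The fee losses of a hyper-expert at one level total at most $1$.
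\item[(ii)] Suppose a hyper-expert survives round $t$ and then has level $k$. Let $\tilde p$ be the density that a refresh would give it. Then
\[
\log(Wp(u))+\sum_i\log F_i(u)\leq\log\omega_t+\log\tilde p(u)+(k+6)\log2.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Write the fees of a batch as $fW$. By \eqref{eq:age}, the values of $f$ at one level total at most $2^{k+2}2^{-k-5}=\frac18$. Since $M\geq\frac14$, the balance is $W(M-f)\geq WM(1-4f)\geq WMe^{-8f}$. So all weights and balances stay positive, by induction on $t$. Together with Lemma~\ref{lem:batch}, this also proves (i), with fee loss $8f$.

By Lemma~\ref{lem:cons}, the total balance changes only through the terms $1/(t(t+1))$. It is therefore at most $2$, which gives the bounds on $\omega_t$.

For (ii), Lemma~\ref{lem:batch} and \eqref{eq:quiet} give $p(u)\prod_iF_i(u)\leq M\tilde p(u)\leq2\tilde p(u)$, and the fee gives $\omega_t\geq2^{-k-5}W$.
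\end{proof}

\begin{corollary}\label{cor:tel}
Suppose that, for some $\eta>0$ and $\Gamma\geq1$, and for all $0\leq n<t$ and $u\in\Theta$,
\begin{equation}\label{eq:goal}
\eta\sum_{i=n+1}^t\big(l_i(\theta_i)-l_i(u)\big)\leq\log\frac{\omega_t}{\omega_n}+\Gamma\log(1+t-n).
\end{equation}
Then
\[
\Reg_{T,S}\leq\frac{2\Gamma}\eta\sum_{s=1}^S\log(1+t_s)\leq\frac{2\Gamma}\eta S\log\Big(1+\frac TS\Big),
\]
and the regret on any interval $I\subseteq\{1,\dots,T\}$ is at most $\eta^{-1}\big(\Gamma\log(1+|I|)+\log(2T^2)\big)$.
\end{corollary}
\begin{proof}
Summed over the segments, the first term of \eqref{eq:goal} telescopes to $\log\omega_T\leq\log2$. Concavity of the logarithm gives the second inequality. For a single interval, use $\omega_t/\omega_n\leq2(n+1)^2$.
\end{proof}

\section{Polynomial Complexity Is Necessary for Black-Box Logarithmic Per Switch Regret}\label{sec:low}
Before giving our designs, we show that no choice of starting times, lifetimes and weights can achieve their guarantees for an arbitrary base algorithm.

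\begin{definition}
A \emph{restart scheme with $N$ copies} starts and permanently stops copies of a base algorithm, with between $1$ and $N$ of them running in each round. A copy receives the losses of consecutive rounds from its start. The scheme may be randomized. It observes only the estimates of its copies and the loss values they incur. When all running copies give the same estimate, it plays that estimate.
\end{definition}
This includes the schemes of \cite{hs,gll,gg}, and also schemes that prune copies according to their performance.

\begin{theorem}\label{thm:low}
Let $\Theta=[0,1]$ and $l_t(\theta)=(1-a_t\theta)^2$ with $a_t\in\{-1,0,1\}$. There is a base algorithm with regret $O(\log(1+m))$ on every run of length $m$ for which the following holds. For all large $T$ and all $N\leq T^{1/3}$, every restart scheme with $N$ copies has, on some fixed loss sequence, expected regret
\[
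\Omega\Big(\frac{\log^2T}{\log(N\log T)}\Big)
\]
against an oracle with at most two segments.
\end{theorem}
\begin{proof}
The losses satisfy Assumption~\ref{as:lip} with $\alpha=\frac18$, $G=4$ and $D=1$. The base algorithm plays $0$ until its regret after some number $m$ of rounds exceeds $1+\log_2m$. From then on it runs the Online Newton Step. Its regret is logarithmic. The regret of always playing $0$ is $\max_\theta\sum_t(2a_t\theta-a_t^2\theta^2)$. This is at most the number of rounds with $a_t=1$, and it is zero if $\sum_ta_t\leq0$.

Put $b=\lceil2(N+1)\log_2T\rceil$, $J=\lfloor\log T/(2\log b)\rfloor\geq1$ and $h=\lfloor\frac14\log_2T\rfloor$. Form $b^J$ consecutive slots of $\lfloor T/b^J\rfloor\geq\lfloor\sqrt T\rfloor$ rounds each, and view them as the leaves of a $b$-ary tree. Choose a slot $I_0$ uniformly at random. Let $I_0\subset I_1\subset\dots\subset I_J$ be the time intervals of it and its ancestors, and let $E_j$ be the last slot of $I_j$ for $1\leq j\leq J$. Set $a_t=-1$ on $I_0$. In each $E_j\neq I_0$, set $a_t=1$ in $h$ rounds spaced $\lceil T^{1/4}\rceil$ apart. Set $a_t=0$ elsewhere. The oracle plays $0$ through $I_0$ and $1$ afterwards. It is optimal in every round, so the regret is never negative.

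Fix the random bits of the scheme. Consider the \emph{reference run}, in which every copy always reports estimate $0$ and loss $1$. It does not depend on $I_0$. Call $j\in\{1,\dots,J\}$ bad if $I_{j-1}$ is the last child of $I_j$, or if a copy started during $I_{j-1}$ is running in the first round of $E_j$ in the reference run. Given $I_j$, at most $N+1$ of its $b$ children make $j$ bad. So, with probability at least $1-J(N+1)/b\geq\frac12$, no $j$ is bad.

On that event, we claim that no copy of the reference run crosses its threshold. A copy started before $I_0$ sees all of $I_0$ before any round with $a_t=1$. Since $|I_0|\geq Jh$, its regret stays zero. For a later copy started in $I_J$, let $j$ be minimal such that it starts in $I_j$. It starts after every $E_i$ with $i<j$, and if $j<J$ it stops before $E_{j+1}$. So it sees at most $h$ rounds with $a_t=1$. Its threshold is always at least $1$, and it exceeds $h$ once the copy has seen two such rounds. Copies started after $I_J$ see only $a_t=0$. This proves the claim.

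By induction on $t$, the actual run then equals the reference run. The scheme always plays $0$, the slots $E_1,\dots,E_J$ are distinct and follow $I_0$, and the regret is $Jh$. The expected regret is thus at least $Jh/2$, and some fixed $I_0$ attains this bound.
\end{proof}

\begin{remark}
Logarithmic regret per switch forces $N=T^{\Omega(1)}$. For $\log^2T\leq N\leq T^{1/3}$, Theorem~\ref{thm:low} matches the upper bound of \cite{gll} up to a constant factor.
\end{remark}

\section{Linear Complexity Algorithm with Optimal Logarithmic Per Switch Regret}\label{sec:gen}
Let Assumption~\ref{as:gen} hold, and fix $\gamma\in(0,\frac1{16}]$. Densities are taken with respect to the uniform probability measure on $\Theta$, and the prior is $p=1$. We set
\[
\theta_t=y_t,\qquad z_t=\tfrac\alpha2g_t,\qquad F_t(u)=\exp\big(\tfrac\alpha2(l_t(\theta_t)-l_t(u))\big).
\]
As in \cite{krom,hs,gll}, lifetimes depend on the exponent $\nu(n)$ of the largest power of two dividing $n$, with $\nu(0)=0$. Define
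\[
\lambda(n)=\lfloor(1+\gamma)\nu(n)\rfloor+1,\qquad\Lambda(n)=4d(1+1/\gamma)\lambda(n).
\]
Hyper-expert $n$ has limit $\Lambda(n)$. If it is still present after round $P_{\lambda(n)}(n)$, it \emph{expires}: it is retired instead of promoted. Other promotions change only the level.

\begin{lemma}
This design is admissible.
\end{lemma}
\begin{proof}
The losses are convex, so all densities are log-concave. Let $f\not\equiv0$ be affine and nonnegative on $\Theta$. By \eqref{eq:borell} and \eqref{eq:quiet},
\[
\E_j[(1+R_j)f]\geq(1-2C_0\eps)\E_jf>0.
\]
So $f(y_t)>0$ for every such $f$, and $y_t$ lies in the interior of $\Theta$. The function $F_t^2$ is concave, and its tangent at $\theta_t$ is $1+2r_t$. Hence $0\leq F_t^2\leq1+2r_t$ on $\Theta$, which is hypothesis (a).
\end{proof}

\begin{theorem}\label{thm:gen}
In $T$ rounds, this design makes $O(dT/\gamma)$ moment queries and $O(d^3T/\gamma)$ other operations. It stores $O(T^\gamma/\gamma)$ hyper-experts. Its regret is
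\[
\Reg_{T,S}=O\Big(\frac d{\alpha\gamma}\,S\log\Big(1+\frac TS\Big)\Big).
\]
\end{theorem}
\begin{proof}
\emph{Complexity.} A label that reaches level $k$ is divisible by $2^q$, where $q=\lceil(1-\gamma)k\rceil$. By \eqref{eq:age}, level $k$ holds $O(2^{\gamma k})$ hyper-experts at a time. Summing over $k\leq\log_2(T+1)$ bounds the number stored.

The sum of $\nu(n)+1$ over the positive multiples $n\leq T$ of $2^q$ is at most $(q+2)T2^{-q}$. So $Z_k=O((d/\gamma)(k+1)2^{-15k/16}T)$, and by Lemma~\ref{lem:time}, level $k$ is due $O((d/\gamma)2^{-k/8}T)$ times. Multiplying by $2^{\gamma k}\leq2^{k/16}$ and summing over $k$ gives $O(dT/\gamma)$ refreshes and due levels. After a refresh in round $t$, the density of hyper-expert $n$ is proportional to $\exp(-\frac\alpha2\sum_{i=n+1}^tl_i)$. So each refresh needs one moment query.

\emph{One hyper-expert.} We prove \eqref{eq:goal}, and may assume that $u$ has finite losses on the interval. Let $H(n,t)=\sum_{i=n+1}^t\log F_i(u)$ and $m=t-n$. We bound the density by the volume argument of \cite{hak}. The set $\frac m{m+1}u+\frac1{m+1}\Theta$ has measure $(m+1)^{-d}$, and concavity gives $F_i^2\geq\frac m{m+1}F_i(u)^2$ on it. So the density proportional to $\prod_{i=n+1}^tF_i$ is at most $\sqrt e\,(m+1)^d$ at $u$.

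Let $k=k_n(t)$, so that $m+1\leq5^{k+1}$. Lemma~\ref{lem:acc} now gives
\begin{equation}\label{eq:piece}
H(n,t)\leq\log\frac{\omega_t}{\omega_n}+
\begin{cases}
4d(k+1)-c&\text{if $n$ is retired after round $t$ with credit $c$},\\
9d(k+1)&\text{if $n$ survives round $t$}.
\end{cases}
\end{equation}
In the first case we used that the retired weight is part of $\omega_t$.

\emph{A whole interval.} Given $n<t$, let $n_0=n$, and let $n_{i+1}$ be the retirement time of hyper-expert $n_i$, for as long as this is at most $t$. These times cut the interval into completed pieces and at most one unfinished piece. We add \eqref{eq:piece} over the pieces. The logarithms telescope to $\log(\omega_t/\omega_n)$. The completed piece starting at $n_i$ costs at most $4d\lambda(n_i)$, less its credit.

If $n_i$ expires, then $2^{\lambda(n_i)}$ divides $n_{i+1}$, so $\lambda(n_{i+1})>(1+\gamma)\lambda(n_i)$. Consider a maximal run of expirations, possibly empty, followed by a hyper-expert $n_j$ that reaches its limit. The costs of these pieces total at most
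\[
4d\lambda(n_j)\sum_{i\geq0}(1+\gamma)^{-i}=\Lambda(n_j),
\]
which the credit of $n_j$ cancels. What remains is a final run of expirations and the unfinished piece. Every expired $n_i$ has $2^{\lambda(n_i)}\leq t-n$, so this run costs at most $4d(1+1/\gamma)\log_2(t-n)$. The unfinished piece costs at most $9d(1+\log_2(t-n))$ by \eqref{eq:age}. This proves \eqref{eq:goal} with $\eta=\alpha/2$ and $\Gamma=O(d/\gamma)$, and Corollary~\ref{cor:tel} applies.
\end{proof}

\begin{corollary}\label{cor:log}
For the log-loss on $m\geq2$ symbols, regret $O((m/\gamma)S\log(1+T/S))$ is achievable on every sequence in total time $O(m^3T/\gamma)$ and memory $O(m^2T^\gamma/\gamma)$.
\end{corollary}
\begin{proof}
Take $\Theta$ to be the simplex, with $d=m-1$ and $\alpha=1$. If an interval contains symbol $x$ exactly $n_x$ times, its density is Dirichlet with parameters $1+n_x/2$. Each hyper-expert stores the symbol counts at its birth, so a query costs $O(m^2)$.
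\end{proof}

\begin{corollary}
Let $\ell(\theta,x)\geq0$ be $\alpha$-mixable, with $m$ outcomes and a compact set of estimates. Suppose that $e^{-\alpha\ell}$ is continuous in $\theta$, and that some estimate has finite loss on every outcome. Then Theorem~\ref{thm:gen} holds for the losses $\ell(\cdot,x_t)$ with $d=m$ and one use of the mixing rule per round. Each query depends only on $m$ outcome counts.
\end{corollary}
\begin{proof}
Let $\mathcal U$ be the set of $u\in[0,1]^m$ for which some $\theta$ has $u_x\leq e^{-\alpha\ell(\theta,x)}$ for all $x$. It is compact with nonempty interior, and mixability makes it convex. Run the design on $\mathcal U$ with the losses $-\alpha^{-1}\log u_{x_t}$. For each prediction $u$, play a corresponding $\theta$, as in the substitution step of \cite{vovk}. Its loss is no larger. Every oracle estimate $\theta^*$ has the same losses as the point $(e^{-\alpha\ell(\theta^*,x)})_x\in\mathcal U$.
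\end{proof}

\begin{remark}
Theorem~\ref{thm:gen} bounds the number of queries. For a general loss, one query may be expensive, as is one prediction of static exponential weights. The next design makes no such queries.
\end{remark}

\section{Linear Complexity and Polylogarithmic Memory Algorithm with Optimal Logarithmic Per Switch Regret}\label{sec:main}
Let Assumption~\ref{as:lip} hold. After translating and scaling, $\Theta$ lies in the unit ball and $\|g_t\|\leq GD$. Put $\eta=\min\{\alpha/8,\ \eps_0/(32GD)\}$.

We play the Euclidean projection $\theta_t$ of $y_t$ onto $\Theta$. Let $\xi_t$ be the unit vector along $y_t-\theta_t$, or zero if $y_t=\theta_t$. We set
\[
z_t=\eta\big(g_t-\min\{\ip{g_t}{\xi_t},0\}\,\xi_t\big),\qquad F_t=e^{r_t-r_t^2}.
\]
Then $\|z_t\|\leq\eps_0/32$. This way of removing constraints is due to \cite{co,cut}. Gaussian weights with such factors come from \cite{metagrad,faces}, and mixtures of Gaussians are used for tracking in \cite{zzs}.

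Each density is Gaussian with mean $w$ and covariance $A^{-1}$. We scale Lebesgue measure so that
\[
\log p(u)=\tfrac12\log\det A-\tfrac12\|u-w\|_A^2.
\]
Each hyper-expert also stores a nonnegative quadratic function $Q$, its \emph{reserve}, and we maintain $A=I+\nabla^2Q$. A newborn has $w=0$ and $Q=0$. A refresh adds $\nabla^2V$ to $A$, and we add $V$ to $Q$. The limit at level $k$ is $\Lambda=3d(k+1)$. The promotion step consists of two operations.

\emph{Merging.} For each $k$, take the hyper-experts being promoted to level $k$ and halve their reserves. Group them by the value of $\lfloor d^{-1}\log_2\det(I+\nabla^2Q)\rfloor$. In each group, keep only the one with the largest label. Give it the total weight of the group, credit $0$, and the density proportional to $\exp(-\frac12\|u\|^2-Q(u))$. Keeping one start time per scale of a monotone statistic is the idea behind smooth histograms \cite{bo,bdm}.

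\emph{Trimming.} Next, while a hyper-expert has $\|w\|>2$ and $c<\Lambda$, let $\xi=w/\|w\|$ and set
\[
w\leftarrow w-\frac{\|w\|-1}{\xi^\top A^{-1}\xi}\,A^{-1}\xi,\qquad c\leftarrow c+\tfrac12.
\]
This affects only hyper-experts that were just refreshed, and every survivor has $\|w\|\leq2$. Postponing projections until the iterate leaves a larger ball follows \cite{light}.

\begin{lemma}\label{lem:sur}
This design is admissible, and $\eta(l_t(\theta_t)-l_t(u))\leq r_t(u)-2r_t(u)^2$ for all $u\in\Theta$.
\end{lemma}
\begin{proof}
The point $y_t$ is a convex combination of the points $w_j+\E_j[R_j(u)(u-w_j)]/\E_j[1+R_j]$. Since $A_j^{-1}\preceq I$, \eqref{eq:quiet} bounds their norms by $2+\eps/(1-\eps)\leq3$. Hence $\E_j[r_t^2]\leq(5^2+1)\|z_t\|^2\leq\eps_0^2$, which gives hypothesis (b).

For $u\in\Theta$ we have $\ip{\xi_t}{\theta_t-u}\geq0$, and also $\ip{z_t}{\xi_t}\geq0$. Therefore
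\[
x:=\eta\ip{g_t}{\theta_t-u}\leq\ip{z_t}{\theta_t-u}\leq r_t(u)\leq4\|z_t\|\leq\tfrac14.
\]
By \eqref{eq:hak} with $\beta=4\eta$, we have $\eta(l_t(\theta_t)-l_t(u))\leq x-2x^2$. This function increases for $x\leq\frac14$.
\end{proof}

\begin{lemma}\label{lem:res}
At level $k$, we have $1\leq(\det A)^{1/d}<2^{k+1}$, also after a hypothetical refresh. A merge into level $k$ therefore leaves at most $k+1$ hyper-experts. In each group, the reserve that is kept is pointwise the smallest.
\end{lemma}
\begin{proof}
By induction, a hyper-expert with label $n$ and level $k$, last refreshed in round $t$, has
\begin{equation}\label{eq:Q}
Q=\sum_{i=n+1}^t2^{k_n(i)-k}\,r_i^2.
\end{equation}
By \eqref{eq:age}, the trace of $\nabla^2Q$ is at most $2\cdot2^{k+2}/32^2<2^k$, which bounds the determinant. If $n<n'<i$, then $k_n(i)\geq k_{n'}(i)$, because promotion times are nondecreasing in the label. So a larger label has fewer terms in \eqref{eq:Q}, with no larger coefficients.
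\end{proof}

For $u$ in the unit ball, define the \emph{score} of a hyper-expert by
\[
\Psi(u)=\log W+\tfrac12\log\det A-\tfrac12\|u-w\|_A^2-Q(u).
\]
In a merge, half of the reserve pays for moving the mean, however far it moves.

\begin{lemma}\label{lem:merge}
Let $\|u\|\leq1$. The score of a merged hyper-expert is at least that of any member of its group before the merge, minus $d\log2+\frac12$. A trimming step lowers $\|u-w\|_A^2$ by at least $1$, so it raises the score by at least the credit it adds.
\end{lemma}
\begin{proof}
Let $W,A,Q$ belong to a member before the halving, and let primes denote the result of the merge. Then $W'\geq W$, and $Q'\leq Q/2$ by Lemma~\ref{lem:res}. The grouping gives
\[
\det A'\geq2^{-d}\det(I+\tfrac12\nabla^2Q)\geq4^{-d}\det A.
\]
The function $\frac12\|u-w'\|_{A'}^2$ equals $\frac12\|u\|^2+Q'(u)$ minus its nonnegative minimum. Therefore
\[
\tfrac12\|u-w'\|_{A'}^2+Q'(u)\leq\tfrac12+2Q'(u)\leq\tfrac12+Q(u).
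\]
These inequalities prove the first claim.

A trimming step is the projection in the norm $\|\cdot\|_A$ onto the half-space $\{v:\ip\xi v\leq1\}$, which contains $u$. Its squared length in that norm is $(\|w\|-1)^2/(\xi^\top A^{-1}\xi)\geq1$. The Pythagorean inequality proves the second claim.
\end{proof}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:lip}, this design uses one gradient and one Euclidean projection per round. Its other work in $T$ rounds is $O(Td^2\log^2(2d))$ in total, and $O(d^3\log^3T)$ in any one round. Its memory is $O(d^2\log^2T)$. Its regret is
\[
\Reg_{T,S}=O\Big(\Big(\frac1\alpha+GD\Big)d\sum_{s=1}^S\log(1+t_s)\Big)=O\Big(\Big(\frac1\alpha+GD\Big)d\,S\log\Big(1+\frac TS\Big)\Big).
\]
On every interval $I\subseteq\{1,\dots,T\}$, its regret is $O\big((\alpha^{-1}+GD)(d\log(1+|I|)+\log T)\big)$.
\end{theorem}
\begin{proof}
\emph{Complexity.} Arrivals at level $k$ occur at multiples of $2^k$. By Lemma~\ref{lem:res} and \eqref{eq:age}, level $k$ holds $O(k+1)$ hyper-experts at a time, and $O((k+1)2^{-k}T)$ over the whole run. This gives the memory bound. We store $A^{-1}$ with each hyper-expert. A refresh or a promotion costs $O(d^3)$. A trimming step costs $O(d^2)$, and a hyper-expert takes at most $6d(k+1)$ such steps at level $k$. This gives the bound for one round.

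We bound the total work at level $k$ in two ways. First, $Z_k=O(d(k+1)^22^{-k}T)$. By Lemma~\ref{lem:time}, the level is due $O(d\,2^{-k/8}T)$ times, so its work, including trimming, is
\begin{equation}\label{eq:w1}
O\big((k+1)\,d^4\,2^{-k/8}\,T\big).
\end{equation}
Second, each hyper-expert costs $O(2^kd^2)$ at level $k$, if we keep the last $2d$ vectors $z_i$. There are three contributions.
\begin{itemize}
\item A refresh of $b$ rounds costs $O(d^2\min\{b,d\})$, by rank-one updates if $b\leq d$ and by inversion otherwise. The batch lengths total $O(2^k)$.
\item On promotion to level $k$, \eqref{eq:Q} writes $I+\nabla^2Q$ as $I$ plus at most $2^{k+1}$ rank-one terms. In the same way, its inverse and determinant cost $O(d^2\min\{2^k,d\})$.
\item There are $O(2^k)$ trimming steps. Each lowers $\|w\|_A^2$ by at least $1$, by Lemma~\ref{lem:merge} with $u=0$. On arrival, $\frac12\|w\|_A^2\leq Q(0)\leq2^{k+1}$, since $|r_i(0)|\leq1$. A refresh of $b$ rounds replaces $\frac12\|w\|_A^2$ by $\Phi(0)-\min\Phi$, where $\Phi(u)=\frac12\|u-w\|_A^2-R(u)+V(u)\geq-b/4$. This is an increase of at most $3b$.
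\end{itemize}
So the work at level $k$ is also $O((k+1)d^2T)$. We use this bound for $k\leq16\log_2(2d)$ and \eqref{eq:w1} for larger $k$. The sum is $O(Td^2\log^2(2d))$.

\emph{Regret.} Fix $u\in\Theta$ and let $H(n,t)=\sum_{i=n+1}^t(r_i(u)-2r_i(u)^2)$. The \emph{carrier} of $n$ is initially hyper-expert $n$. After each merge, it is the hyper-expert kept from the carrier's group. Labels merged at level $k$ share the value of $\lfloor n/2^k\rfloor$, and hence all later promotion times. So the carrier has level $k_n(t)$ in round $t$.

At birth, the score is at least $\log\omega_n-\frac12$. By Lemma~\ref{lem:acc}(i), a refresh raises it by at least $R(u)-2V(u)$ plus the credit gained, minus the fee loss. One $V(u)$ comes from the factors $F_i$ and the other from the reserve. Lemma~\ref{lem:merge} covers merging and trimming. So, if the carrier has level $k$ and credit $c$, and was last refreshed in round $t'$, then
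\begin{equation}\label{eq:score}
\log(Wp(u))\geq\Psi(u)\geq\log\omega_n+H(n,t')+c-(k+1)\big(d\log2+\tfrac32\big).
\end{equation}
By Lemma~\ref{lem:res}, both $\log p(u)$ and $\log\tilde p(u)$ are at most $\frac12d(k+1)\log2$. Note also that $\frac32d\log2+\frac32\leq3d$.

If the carrier is retired after round $t'$, then $c\geq3d(k+1)$ and $\omega_{t'}\geq W$. So \eqref{eq:score} gives
\begin{equation}\label{eq:free}
H(n,t')\leq\log(\omega_{t'}/\omega_n).
\end{equation}
If it survives round $t$ and then has level $k$, then \eqref{eq:score}, Lemma~\ref{lem:acc}(ii) and $\log F_i\geq r_i-2r_i^2$ give
\begin{equation}\label{eq:last}
H(n,t)\leq\log(\omega_t/\omega_n)+3d(k+1)+(k+6)\log2,\qquad2^k\leq1+t-n.
\end{equation}
Given $n<t$, follow the carrier of $n$. If it is retired after a round $t'\leq t$, apply \eqref{eq:free}, and continue with the carrier of $t'$ unless $t'=t$. At most one piece, the last, needs \eqref{eq:last}. By Lemma~\ref{lem:sur}, this proves \eqref{eq:goal} with $\Gamma=O(d)$. Corollary~\ref{cor:tel} and $\eta^{-1}=O(\alpha^{-1}+GD)$ finish the proof.
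\end{proof}

\begin{remark}
For these losses, Theorem~\ref{thm:main} improves the regret, the time and the memory of \cite{gg} at once, as functions of $T$. On the losses of Theorem~\ref{thm:low}, it pays $O(\log T)$ per switch with $O(\log^2T)$ hyper-experts. A restart scheme with that many copies can be forced to pay $\Omega(\log^2T/\log\log T)$.
\end{remark}

\section{Conclusion}\label{sec:con}
For exp-concave losses with bounded gradients, and for the log-loss on a finite alphabet, the optimal regret order $S\log(1+T/S)$ is achievable in time linear in $T$. In the first case the memory is polylogarithmic. For general exp-concave losses and for mixable losses with finitely many outcomes, linearly many moment queries suffice. Restarting an arbitrary base algorithm cannot give these results.

Our absolute constants are large, and we do not obtain the sharp leading constant that quadratic time allows for the log-loss \cite{shamir}. We also leave open whether the time per round can be made constant in the worst case, and whether the memory in Theorem~\ref{thm:gen} can be made polylogarithmic.

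\end{document}
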